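# THE KIEFER-WOLFOWITZ PROBLEM WITH ONE CHANNEL AND STATIONARY GAUSSIAN NOISE OF ANY KNOWN SPECTRUM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The problem of Kiefer and Wolfowitz [8] is to locate the minimum $\theta$ of a regression function $M$ of $k$ parameters from noisy measurements of its values. Sakrison [15] let the measurements form a stationary random process and obtained a continuous procedure with mean square error of order $1/t$. His procedure reads $2k$ parameter settings at the same instant. It needs $2k$ copies of the system driven by the same noise, and additive noise simply cancels. With only one copy, one observes

$$Y_t=M(X_t)+V_t \tag{1}$$

along a single path $X_t$. We ask how long the search must then take, and how the answer depends on the spectrum of $V$.

We treat strongly convex $M$ with smoothness of order $\beta\ge2$, and stationary Gaussian noise whose spectrum is known. The record is either sampled periodically, or read continuously while $X_t$ moves at bounded speed; in the second case the noise has continuous paths. No mixing condition or spectral density is assumed.

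Our main result (Theorem 1) identifies the time needed to reduce the error from $40\varepsilon$ to $\varepsilon$. It is the time needed to raise $k$ dimensions of a signal of prescribed power and slope above the noise. This holds up to one unit of time and up to a factor independent of the noise, of $k$ and of $\varepsilon$. Starting from unit distance, the bounds differ by at most a further factor $\log(1/\varepsilon)$. Theorem 2 bounds this time on both sides by water-filling formulas.

The following consequences, for a search from unit distance, are proved in Section 4.

- For continuous observation with spectral density comparable to $(1+\lambda^2)^{-H-1/2}$, $0<H\le\frac12$, the time is of exact order $k^2\varepsilon^{-2-(1-2H)/(\beta-1)}$. One channel thus attains Sakrison's rate when the noise is as rough as Brownian motion, and not when it is rougher. For $H>\frac12$ the time is $O(\log(1/\varepsilon))$.
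- Sampling these noises at any fixed period forces the larger exponent $2+2/(\beta-1)$. Continuous operation, which [15] recommends for ease of mechanization, has a statistical advantage as well.
- For every sampled Gaussian noise, as $\varepsilon\to0$, the role of the noise variance is played by the essential infimum of the spectral density. A zero of the density changes the exponents of both $\varepsilon$ and $k$.

For independent errors the optimal exponent goes back to Fabian [5], Chen [3] and Polyak and Tsybakov [13]. The dependence on $k$ is studied in [16], [1], [19], [11], and we claim nothing new in that case. Granichin [6] showed that random probing tolerates almost arbitrary noise. Prokhorov et al. [14] give worst-case rates over Markov noises with a given mixing time. Neither result identifies the best rate for a given spectrum. Probing where the noise is weak is an old engineering practice, and related filtering ideas appear in extremum seeking [10] and in one-point optimization [4], [20]. We know of no earlier matching bounds for general spectra.

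Our proof borrows the optimality condition of the Kiefer-Wolfowitz equivalence theorem [9], Fabian's extrapolation [5], and Bussgang's identity for limited Gaussian signals [2], used as in semidefinite rounding [12]. It also uses the fact that adaptation does not help in linear Gaussian experiments [18]. The water-filling picture is Shannon's [17].

**2. Notation and description of the probing procedure.** We write $\|\cdot\|$ for Euclidean and operator norms, a prime for transposition, and $\|\xi\|_{\rm rms}=(E\|\xi\|^2)^{1/2}$. There are two schemes of observation, both with $X_0=0$.

In the *continuous case*, $t$ is real and $\|X_t-X_s\|\le|t-s|$. Any other speed limit reduces to this one by a change of time unit. Some limit is needed, since arbitrarily fast switching would cancel any continuous noise. In the *sampled case*, $t$ is an integer and $X_t$ is unrestricted.

A *procedure of duration $T$* has finitely many fixed decision times in $[0,T]$, as many as desired. At each of them it chooses the path up to the next. The choice is a measurable function of the past record and of auxiliary random variables independent of $V$. At time $T$ it announces an estimate $\hat\theta$. Every feedback loop with a positive delay, however small, is of this kind.

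For $0<\varepsilon\le1$ put

$$c=\varepsilon^{1/(\beta-1)},\qquad P=\varepsilon^2c^2/k,\qquad \tau=\begin{cases}c&\text{(continuous case)},\\0&\text{(sampled case)}.\end{cases} \tag{2}$$

For a finite set $S$ of observation times, let $\mathcal K$ be the compact convex set of nonnegative definite matrices $K$, indexed by $S$, such that

$$K_{tt}\le P,\qquad \tau^2(K_{tt}+K_{ss}-2K_{st})\le P(t-s)^2. \tag{3}$$

These are the covariances of random signals with limited mean square amplitude and slope. Let $\Sigma$ be the covariance matrix of $V$ on $S$, and let $\Sigma_\delta=\Sigma+\delta I$. Define

$$\nu(K)=\operatorname{tr}K(K+\Sigma_\delta)^{-1},\qquad N(T)=\sup\{\nu(K):S\subset[0,T],\ \delta>0,\ K\in\mathcal K\},$$

$$T^*(\varepsilon)=\inf\{T\ge2:N(T)\ge k\}. \tag{4}$$

If $s_i$ are the eigenvalues of $\Sigma_\delta^{-1}K$, then $\nu(K)=\sum s_i/(1+s_i)$. Thus $\nu$ is a smoothed count of the dimensions in which the signal exceeds the noise. The time $T^*$ is nonincreasing in $\varepsilon$, and it is finite by (11) below.

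The procedure at accuracy level $\varepsilon$ has four parts.

(a) *The test signal.* Put $T=2T^*(\varepsilon)$. Choose $S=\{t_1<\dots<t_n\}\subset[0,T]$ and $\delta>0$ so that $\nu(K_0)\ge k/2$ for some $K_0\in\mathcal K$. Let $K_*$ maximize $\log\det(K+\Sigma_\delta)$ over $\mathcal K$. Draw an $n\times k$ matrix $Z$ with independent $N(0,K_*)$ columns, and set

$$Q=(K_*+\Sigma_\delta)^{-1},\qquad d=\operatorname{tr}QK_*,\qquad G=Z/\varepsilon,\qquad W=\varepsilon QZ/d. \tag{5}$$

The rows of $G$ and $W$, regarded as vectors in $\mathbb R^k$, are denoted $G_i$ and $W_i$.

(b) *The limiter.* Put $\rho_1=0$ and $\rho_i=\tau/(\tau+t_i-t_{i-1})$ for $i>1$. With $0/0=0$, define

$$D_i=G_i-\rho_iG_{i-1},\qquad \Psi_i=\rho_i\Psi_{i-1}+\|D_i\|_{\rm rms}\frac{D_i}{\|D_i\|}. \tag{6}$$

Let $\gamma=E\|\xi\|/\sqrt k$, where $\xi$ is standard normal in $\mathbb R^k$. Then $\frac12\le\gamma\le1$.

(c) *The correlator.* Fix nodes $r_1,\dots,r_J$ in $[-\frac14,\frac14]$ and weights $w_1,\dots,w_J$. They are to occur in pairs $(r,w)$, $(-r,-w)$ and to satisfy

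$$\sum_jw_jr_j=1,\qquad \sum_jw_jr_j^{\,p}=0\quad\text{for integers }0\le p<\beta,\ p\ne1. \tag{7}$$

Such a system is obtained by solving a Vandermonde system and antisymmetrizing.

To measure the gradient at a point $x$ of the unit ball, use $J$ time slots of length $\lceil T\rceil$. Each begins at a fixed integer time and is preceded by three units of time for travel. In slot $j$, pass through $x+r_j\Psi_i$ at time $t_i$ after the start of the slot, moving linearly in between. Call the reading there $Y_i^{(j)}$, and form

$$\tilde g=\gamma^{-1}\sum_{i=1}^nW_i\sum_{j=1}^Jw_jY_i^{(j)}. \tag{8}$$

Let $\hat g$ be the average of $m$ repetitions of this measurement with independent matrices $Z$.

(d) *The adjustment.* Replace $x$ by the projection of $x-\hat g/L$ on the unit ball, where $L$ is the constant in Condition (i) below. Make $\lceil2L\rceil$ such adjustments, each with a new measurement.

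The complete procedure starts at $x=0$. It runs through the levels $2^j\varepsilon<R$, $j\ge0$, in decreasing order, where $R$ bounds $\|\theta\|$. Its last value of $x$ is $\hat\theta$.

**3. Minimax theorems.** Fix $\beta\ge2$ and $L\ge3$, and let $\ell=\lceil\beta\rceil-1$. The conditions are as follows.

(i) $M\in C^2(\mathbb R^k)$, $I\le\nabla^2M\le LI$, and the minimum satisfies $\|\theta\|\le R\le1$.

(ii) $M\in C^\ell$ and $\|\nabla^\ell M(x)-\nabla^\ell M(y)\|\le L\|x-y\|^{\beta-\ell}$.

(iii) $EV_t=0$ and $EV_sV_{s+t}=\int e^{i\lambda t}\,dF(\lambda)$ for a known finite measure $F$. Frequencies range over the line in the continuous case and over the circle $[-\pi,\pi)$ in the sampled case.

(iv) $V$ is Gaussian, and in the continuous case it has continuous paths.

Let $\mathcal T(\varepsilon,R)$ be the infimum of the durations of procedures for which $E\|\hat\theta-\theta\|^2\le\varepsilon^2$ for every $M$ satisfying (i) and (ii).

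THEOREM 1. *There is a constant $C$, depending only on $\beta$ and $L$, such that Conditions* (i)–(iv) *and $0<40\varepsilon\le R$ imply, in both schemes of observation,*

$$C^{-1}T^*(\varepsilon)\le1+\mathcal T(\varepsilon,R)\le C\sum_{j\ge0:\ 2^j\varepsilon<R}T^*(2^j\varepsilon). \tag{9}$$

*In particular, $1+\mathcal T(\varepsilon,40\varepsilon)$ lies between $C^{-1}T^*(\varepsilon)$ and $6CT^*(\varepsilon)$. The upper bound is achieved by the procedure of Section 2 and does not require* (iv).

To evaluate $T^*$, let $f$ be the density of the absolutely continuous part of $F$. For a fixed $q\ge4$, define the spectrum at resolution $1/T$ by

$$f_T(\lambda)=\int\frac{T\,dF(\mu)}{(1+T|\lambda-\mu|)^q},$$

with distance measured on the circle in the sampled case. For an even function $\varphi\ge0$, define the bandwidth

$$B[\varphi]=\sup\{|A|:\ (1+\tau^2\lambda^2)\varphi(\lambda)\le P/|A|\text{ on }A\},$$

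where $A$ ranges over symmetric sets of finite positive Lebesgue measure $|A|$.

THEOREM 2. *Under Condition* (iii), *for every $T\ge2$,*

$$C_q^{-1}\,T\,B[f_T]\le N(T)\le(T+1)B[f], \tag{10}$$

*where $C_q$ depends only on $q$.*

Some comments precede the proofs. The number $B[f]$ is the width of the widest band on which the power $P$, spread evenly, covers the weighted noise. When smoothing does not change its order, $T^*$ is of order $1+k/B[f]$. In other words, the product of time and bandwidth must reach the number of parameters.

Since the upper bound uses only second moments, Gaussian noise is least favorable among noises with a given spectrum, to the accuracy of (9). We do not determine where in (9) the truth lies when $R/\varepsilon$ is large and $T^*$ grows very slowly. Nor do we optimize the dependence on $L$.

The difficulty in the upper bound is that $M$ is nonlinear. It distorts the test signal, and the distortion may fall in the quiet band to which the correlator is most sensitive. Lemma 2 shows that the distortion itself obeys constraints of the form (3). Lemma 1 shows that maximizing the determinant protects the correlator against all such signals at once.

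We first record three facts. Since $\nu(K)=n-\operatorname{tr}\Sigma_\delta(K+\Sigma_\delta)^{-1}$, the function $\nu$ is increasing in $K$. Also $\nu(aK)\le a\nu(K)$ for $a\ge1$. Finally,

$$N(m(T+3))\ge mN(T),\qquad m=1,2,\dots. \tag{11}$$

To prove (11), take $m$ translates of $S$ by multiples of $\lceil T\rceil+2$, and put a copy of $K$ on each. The resulting block diagonal matrix satisfies (3), because distinct blocks are at least two time units apart and $\tau\le1$. The diagonal blocks of the inverse of a positive definite matrix dominate the inverses of its diagonal blocks. Hence $\nu$ is multiplied by at least $m$.

LEMMA 1. *In the construction* (5), (6), *we have $\|\Psi_i\|\le2c$, and in the continuous case $\|\Psi_i-\Psi_j\|\le4|t_i-t_j|$. Moreover,*

$$E\sum_iW_i\Psi_i'=\gamma I,\qquad E\operatorname{tr}W'\Sigma W\le4\varepsilon^2,\qquad E\sup_{K\in\mathcal K}\operatorname{tr}W'KW\le13\varepsilon^2. \tag{12}$$

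PROOF. By (3), $\|G_i\|_{\rm rms}\le c$. In the continuous case also $\|G_i-G_{i-1}\|_{\rm rms}\le t_i-t_{i-1}$ and $\rho_i(t_i-t_{i-1})=(1-\rho_i)c$. Writing $D_i=(1-\rho_i)G_i+\rho_i(G_i-G_{i-1})$, we obtain in both cases

$$\|D_i\|_{\rm rms}\le2(1-\rho_i)c.$$

Induction in (6) gives $\|\Psi_i\|\le2c$, and then $\|\Psi_i-\Psi_{i-1}\|\le4(1-\rho_i)c$. In the continuous case this is at most $4(t_i-t_{i-1})$. In particular the procedure obeys the speed limit.

The $k$ coordinate pairs of $(W_i,D_j)$ are independent, identically distributed and Gaussian. Hence $W_i$ is a scalar multiple of $D_j$ plus an independent centered vector. By spherical symmetry,

$$E\big[W_i\,\|D_j\|_{\rm rms}D_j'/\|D_j\|\big]=\gamma E[W_iD_j'].$$

Now $\Psi_i$ is the same linear combination of the limited vectors as $G_i$ is of the $D_j$. Therefore

$$E\sum_i W_i\Psi_i'=\gamma EW'G=\gamma d^{-1}EZ'QZ=\gamma I.$$

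Differentiating the logarithm of the determinant at $K_*$ in the direction $K-K_*$ gives

$$\operatorname{tr}QK\le d\qquad\text{for all }K\in\mathcal K. \tag{13}$$

It follows that $k/2\le\nu(K_0+K_*)\le\operatorname{tr}Q(K_0+K_*)\le2d$, so $d\ge k/4$. Since $Q\Sigma Q\le Q$,

$$E\operatorname{tr}W'\Sigma W=\varepsilon^2kd^{-2}\operatorname{tr}Q\Sigma QK_*\le\varepsilon^2k/d\le4\varepsilon^2.$$

By (13) again, $\operatorname{tr}W'KW\le\varepsilon^2d^{-1}\|Q^{1/2}Z\|^2$ for all $K\in\mathcal K$ simultaneously. The columns of $Q^{1/2}Z$ have a covariance matrix which is at most $I$ and has trace $d$.

The Chevet-Gordon inequality [7, Proposition 10.1] states that

$$E\|A\Xi\|\le(\operatorname{tr}AA')^{1/2}+\sqrt k\,\|A\|$$

for a fixed matrix $A$ and a standard Gaussian matrix $\Xi$ with $k$ columns. By the Gaussian Poincaré inequality, the variance of $\|A\Xi\|$ is at most $\|A\|^2$. Thus $E\|Q^{1/2}Z\|^2\le(\sqrt d+\sqrt k)^2+1\le13d$. ∎

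LEMMA 2. *Let $U$ be an odd $C^2$ function on $\|y\|\le2c$ with $\|\nabla U(y)\|+\|y\|\,\|\nabla^2U(y)\|\le\Lambda$. Then*

$$\Big\|\sum_iW_iU(\Psi_i)\Big\|_{\rm rms}\le29\Lambda.$$

PROOF. Let $O$ be a uniformly distributed orthogonal matrix of order $k$. We claim that for fixed $y,z$ in the ball,

$$\|U(Oy)-U(Oz)\|_{\rm rms}\le2\Lambda\|y-z\|/\sqrt k. \tag{14}$$

This is clear for $k=1$. For $k\ge2$ and $y\ne0$, consider the derivative $(\nabla U(Oy),Oe)$ in a unit direction $e$.

If $e\perp y$, then given $Oy$ the vector $Oe$ is uniform on the unit sphere of a space of dimension $k-1$. The mean square of the derivative is therefore at most $\Lambda^2/(k-1)$.

If $e=y/\|y\|$, the derivative is $(\nabla U(\|y\|u),u)$ with $u$ uniform on the unit sphere. This function of $u$ is odd, and its gradient has norm at most $\Lambda$. The Poincaré inequality on the sphere gives the same bound $\Lambda^2/(k-1)$.

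In a general direction the mean square is thus at most $2\Lambda^2/(k-1)\le4\Lambda^2/k$. Integration along the segment from $z$ to $y$ proves (14).

Now take $O$ independent of $Z$, and put $K^Z_{ij}=E[U(O\Psi_i)U(O\Psi_j)\mid Z]$. By (14), the identity $U(0)=0$ and Lemma 1,

$$K^Z\in64(\Lambda/\varepsilon)^2\mathcal K.$$

Rotating all rows of $Z$ by $O$ preserves its law and rotates every $W_i$ and $\Psi_i$ by $O$. Consequently

$$E\Big\|\sum_iW_iU(\Psi_i)\Big\|^2=E\Big\|\sum_iW_iU(O\Psi_i)\Big\|^2=E\operatorname{tr}W'K^ZW\le64\cdot13\,\Lambda^2$$

by (12). ∎

PROOF OF THEOREM 1. *The upper bound.* Consider one measurement at $x$. This point may depend on $V$ and on earlier randomizations. Put $g=\nabla M(x)$ and

$$U(y)=\sum_jw_jM(x+r_jy)-(g,y).$$

This function is odd. Expand $\nabla M$ and $\nabla^2M$ about $x$ and use (7) and (ii); for the second derivative when $\beta=2$, use (i) instead. For $\|y\|\le2c$ we find

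$$\|\nabla U(y)\|+\|y\|\,\|\nabla^2U(y)\|\le\kappa\varepsilon,\qquad \kappa=2^\beta L\sum_j|w_j||r_j|^\beta. \tag{15}$$

Replacing $(r_j,w_j)$ by $(ar_j,w_j/a)$, $0<a<1$, preserves (7) and multiplies $\kappa$ by $a^{\beta-1}$. So $\kappa$ can be made as small as we wish.

By (8),

$$\gamma\tilde g=\sum_iW_i(g,\Psi_i)+\sum_iW_iU(\Psi_i)+\sum_jw_jW'V^{(j)}, \tag{16}$$

where $V^{(j)}$ is the vector of noise values in slot $j$. Condition on the entire process $V$ and on the earlier randomizations. Then $x$ is fixed and the $m$ repetitions are independent.

The first term of (16) has conditional mean $\gamma g$, and the third has conditional mean zero. By Lemma 2, the first two terms have conditional root mean squares at most $29\|g\|$ and $29\kappa\varepsilon$. The slots occur at fixed times, so (12) bounds the unconditional root mean square of the third term by $2\varepsilon\sum|w_j|$. Hence

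$$\|\hat g-g\|_{\rm rms}\le58\kappa\varepsilon+m^{-1/2}\Big(58\|g\|_{\rm rms}+58\kappa\varepsilon+4\varepsilon\sum_j|w_j|\Big).$$

Choose first $\kappa$ and then $m$, depending only on $\beta$ and $L$, so that

$$\|\hat g-g\|_{\rm rms}\le\frac{\|g\|_{\rm rms}+\varepsilon}{4L}. \tag{17}$$

By (i), $\|x-g/L-\theta\|\le(1-1/L)\|x-\theta\|$ and $\|g\|\le L\|x-\theta\|$. Projection does not increase the distance to $\theta$. One adjustment therefore changes the root mean square error from $e$ to at most

$$\Big(1-\frac3{4L}\Big)e+\frac{\varepsilon}{4L^2}.$$

After $\lceil2L\rceil$ adjustments, an error of at most $2\varepsilon$ has become at most $(2\exp(-3/2)+1/9)\varepsilon<\varepsilon$. This takes time at most $\lceil2L\rceil mJ(2T^*(\varepsilon)+4)$. Since $T^*\ge2$, summing over the levels gives the upper bound.

*The lower bound.* Here $C_1,C_2,\dots$ depend only on $\beta$. Let $\chi_0$ be smooth with values in $[0,1]$, equal to 1 on $[0,\frac14]$ and to 0 on $[1,\infty)$. With $b=C_1c$, put

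$$\chi(x)=x\,\chi_0(\|x\|^2/b^2),\qquad M_\theta(x)=\|x\|^2-2(\theta,\chi(x)).$$

The $p$th derivative of $(\theta,\chi(x))$ has norm at most $\|\theta\|b^{1-p}$ times a constant independent of $k$. Interpolating between orders $\ell$ and $\ell+1$ bounds its Hölder constant in (ii) by $C_2\|\theta\|b^{1-\beta}$.

Recall that $c^{\beta-1}=\varepsilon\le c$. For $C_1$ large and all $\|\theta\|\le40\varepsilon$, the term $2(\theta,\chi)$ therefore has Hessian norm and Hölder constant at most 1, and $\|\theta\|<b/2$. Such an $M_\theta$ satisfies (i) and (ii) and has its minimum at $\theta$.

Suppose a procedure of duration $T$ attains accuracy $\varepsilon$. Run it on $M_\theta$, with $\theta$ drawn independently from $N(0,sI)$, $s=400\varepsilon^2/k$. Two applications of Markov's inequality give

$$\Pr\{\|\hat\theta-\theta\|\le2\varepsilon\}\ge\tfrac34\Pr\{\|\theta\|\le40\varepsilon\}\ge\tfrac9{16}. \tag{18}$$

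Condition on the auxiliary randomization. Between two decision times the procedure observes the quantities $V_t-2(\theta,\chi(X_t))$. These are linear functionals of the Gaussian pair $(\theta,V)$, with coefficients determined by the earlier record. By continuity, countably many of them determine the rest.

Conditioning a Gaussian law on linear functionals yields a Gaussian law whose covariance does not depend on the values observed. By induction over the decision times, the law of $\theta$ given the whole record is Gaussian. Its covariance $\Gamma$ is the one that would result had the realized path been fixed in advance.

Take a fixed path and a finite set $S$ of readings, and add independent errors of variance $\delta$ to them. The usual regression formula shows that the posterior covariance has trace $s(k-\nu(K))$, where

$$K_{tu}=4s\,(\chi(X_t),\chi(X_u)).$$

We have $\|\chi\|\le b$, and $\chi$ has an absolute Lipschitz constant. Together with the speed limit in the continuous case, this gives $K\in C_3\mathcal K$ with $C_3\ge1$. Let $\delta$ tend to zero, and let $S$ increase to a dense set of observation times. We obtain

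$$\operatorname{tr}\Gamma\ge s(k-C_3N(T)).$$

If $C_3N(T)\le k/2$, then $\operatorname{tr}\Gamma\ge200\varepsilon^2$ for every record. Given the record,

$$\begin{aligned}\Pr\{\|\hat\theta-\theta\|\le2\varepsilon\}&\le E\exp\Big(1-\frac{\|\hat\theta-\theta\|^2}{4\varepsilon^2}\Big)\\&\le\exp(1)\det\Big(I+\frac{\Gamma}{2\varepsilon^2}\Big)^{-1/2}\le\frac{\exp(1)}{\sqrt{101}}.\end{aligned}$$

This contradicts (18). Hence $N(T)>k/(2C_3)$, and (11) gives $T^*(\varepsilon)\le\lceil2C_3\rceil(T+3)$. ∎

PROOF OF THEOREM 2. For $b>0$ put

$$f_0(\lambda)=\frac{P}{b(1+\tau^2\lambda^2)}.$$

If $A$ is symmetric and $|A|\le b$, then $\int_A(1+\tau^2\lambda^2)f_0\le P$. So the covariance matrix $K_A$ of a process with spectral density $f_01_A$ belongs to $\mathcal K$.

*The right inequality.* We may suppose $B[f]$ finite. Take $b>B[f]$ and $A=\{f\le f_0\}$. Then $|A|<b$, since otherwise a subset of $A$ of measure $b$ would contradict the definition of $B[f]$.

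Let $\Sigma^0$ be the covariance matrix belonging to $f_0$. Since $\Sigma+K_A\ge\Sigma^0$,

$$\nu(K)\le\nu(K+K_A)\le\operatorname{tr}(K+K_A)(\Sigma^0)^{-1}\le2\sup_{\tilde K\in\mathcal K}\operatorname{tr}\tilde K(\Sigma^0)^{-1}. \tag{19}$$

In the sampled case $\Sigma^0=(2\pi P/b)I$, so the supremum is at most $b(T+1)/2\pi$.

In the continuous case $f_0$ has covariance function $(\pi P/b\tau)\exp(-|t|/\tau)$. The squared norm of its reproducing kernel space on $[0,T]$ is

$$\frac b{2\pi P}\Big[\tau z(0)^2+\tau z(T)^2+\int_0^T(z^2+\tau^2\dot z^2)\,dt\Big].$$

For a vector $z$ indexed by $S$, the number $z'(\Sigma^0)^{-1}z$ is at most the squared norm of any interpolating function. Take a centered random $z$ with covariance $\tilde K$. Interpolate it linearly, and extend it by constants to the ends of $[0,T]$. By (3), the expected squared norm is at most $b(T+\tau)/\pi$.

In both cases (19) is at most $b(T+1)$. Now let $b$ decrease to $B[f]$.

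*The left inequality.* Let $A$ be a set allowed in the definition of $B[f_T]$. Symmetric subsets of such a set are also allowed, so we may suppose $A$ bounded. Take $b=|A|$, so that $f_T\le f_0$ on $A$.

Let $z_t$ and $u_t$ be centered, jointly stationary processes with spectral densities $f_01_A$ and $f_0^{-1}1_A$ and cross spectral density $1_A$. Then $Ez_tu_t=|A|$. For any random vector $y$, Schwarz's inequality gives

$$\nu(K_A)=Ez'(K_A+\Sigma_\delta)^{-1}z\ge\frac{(Ey'z)^2}{Ey'(K_A+\Sigma_\delta)y}.$$

Fix a smooth $h_0\ge0$ supported in $(0,1)$ and equal to 1 on $[\frac14,\frac34]$. Put $h(t)=h_0(t/T)$. Its Fourier transform $\hat h$, which is a sum over the integers in the sampled case, satisfies

$$\hat h(0)\ge T/4,\qquad |\hat h(\lambda)|^2\le C_qT^2(1+T|\lambda|)^{-q}.$$

Take $y_t=h(t)u_t$ on an equally spaced set $S$, using all the integers of $[0,T]$ in the sampled case. Let $\delta\to0$, and then, in the continuous case, let the spacing tend to zero. This yields

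$$N(T)\ge\frac{\hat h(0)^2|A|^2}{\displaystyle\int_A\frac{1}{f_0(\lambda)}\Big[\int|\hat h(\lambda-\mu)|^2\big(dF(\mu)+f_0(\mu)\,d\mu\big)\Big]d\lambda}.$$

We have $f_0(\mu)\le2(1+\tau^2|\lambda-\mu|^2)f_0(\lambda)$, with $\tau\le T$ and $q\ge4$. After enlarging $C_q$, the inner integral is therefore at most $C_qT(f_T(\lambda)+f_0(\lambda))$. On $A$ this is at most $2C_qTf_0(\lambda)$. Hence $N(T)\ge T|A|/(32C_q)$. ∎

**4. Applications of the theorems.** We first evaluate $\mathcal T(\varepsilon)=\mathcal T(\varepsilon,1)$, $\varepsilon\le1/40$, for particular spectra. The sign $\asymp$ means that the ratio of the two sides lies between positive constants. These constants, and $C'$ below, may depend on $\beta$, $L$ and the spectrum, but not on $k$ or $\varepsilon$. The constant $C$ depends only on $\beta$ and $L$.

THEOREM 3. *Assume Conditions* (i)–(iv).

(a) *In the continuous case, let $F$ have a positive density with $f(\mu)\le a(1+|\lambda-\mu|)^pf(\lambda)$ for some $a,p>0$ and all $\lambda,\mu$. Put $\sigma^2(\varepsilon)=\inf_\lambda(c^{-2}+\lambda^2)f(\lambda)$. Then*

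$$C^{-1}\frac{k^2\sigma^2(\varepsilon)}{\varepsilon^2}\le1+\mathcal T(\varepsilon)\le C'\Big(\frac{k^2\sigma^2(\varepsilon)}{\varepsilon^2}+k\log\frac1\varepsilon\Big).$$

*For fixed $k$, we have $\mathcal T(\varepsilon)=O(\varepsilon^{-2})$ if and only if $\liminf_{\lambda\to\infty}\lambda^2f(\lambda)<\infty$.*

(b) *In the continuous case, let $F$ have a density $f\asymp(1+\lambda^2)^{-H-1/2}$. Then*

$$1+\mathcal T(\varepsilon)\asymp k^2\varepsilon^{-2-(1-2H)/(\beta-1)}\qquad\text{if }0<H\le\tfrac12,$$

*and $\mathcal T(\varepsilon)\le C\log(1/\varepsilon)$ if $H>\frac12$.*

(c) *In the sampled case, let $F$ be arbitrary and put $f_*=\operatorname{ess\,inf}f$. For fixed $k$, all limit points of*

$$k^{-2}\varepsilon^{2\beta/(\beta-1)}\mathcal T(\varepsilon)\qquad(\varepsilon\to0)$$

*lie between $f_*/C$ and $Cf_*$.*

(d) *In the sampled case, let $F$ have a density $f\asymp\operatorname{dist}(\lambda,\Omega)^{2p}$, where $p>0$ and $\Omega$ is a finite nonempty symmetric set. Then*

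$$1+\mathcal T(\varepsilon)\asymp k\big(k\,\varepsilon^{-2\beta/(\beta-1)}\big)^{1/(2p+1)}.$$

PROOF. By Theorem 2, $T^*+1\ge k/B[f]$. Also $T^*\le T$ whenever $T\ge2$ and $TB[f_T]\ge C_qk$. We insert these bounds in (9).

(a) The definition of $B$ gives $B[f]\le\varepsilon^2/(k\sigma^2)$, which proves the lower bound.

With $q=p+4$ we have $f_T\le C'f$. The function $(1+c^2\lambda^2)f(\lambda)$ varies by a bounded factor on intervals of unit length, uniformly in $c\le1$. Take such an interval near a point where the infimum is almost attained, together with its reflection. This shows that

$$B[f_T]\ge\min\{1,\ \varepsilon^2/(C'k\sigma^2)\}.$$

Thus $T^*\le C'(k+k^2\sigma^2/\varepsilon^2)$. Since $\sigma^2(2^j\varepsilon)\le\sigma^2(\varepsilon)$, summation gives the upper bound.

Finally, $\sigma^2(\varepsilon)\le\liminf\lambda^2f(\lambda)$. If this lower limit is infinite, then $\sigma^2(\varepsilon)\to\infty$, because $f$ is bounded below on bounded sets.

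(b) For $H\le\frac12$,

$$(c^{-2}+\lambda^2)(1+\lambda^2)^{-H-1/2}\ge(c^{-2}+\lambda^2)^{1/2-H}\ge c^{2H-1},$$

and the left side is at most $2c^{2H-1}$ at $\lambda=1/c$. Now apply (a). For $H>\frac12$, the function $(1+c^2\lambda^2)f_T(\lambda)$ tends to zero at infinity. Hence $B[f_T]=\infty$ and $T^*=2$ at every level.

(c) The lower bound follows from $B[f]\le P/f_*$. For the upper bound, take $q=4$ and $y>f_*$. By Lebesgue's differentiation theorem for measures, $f_T\to\frac23f$ almost everywhere. There is thus a symmetric set of positive measure on which $f_T\le y$ for all large $T$.

For small $P$ and large $T$ this gives $B[f_T]\ge P/y$. So $T^*(\varepsilon)\le Cky/P$ for all $\varepsilon$ below some $\varepsilon_1$. The terms of (9) with $2^j\varepsilon<\varepsilon_1$ are dominated by a geometric series, and the remaining terms have a bounded sum. Let $\varepsilon\to0$ and then $y\to f_*$.

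(d) Put $b=P^{1/(2p+1)}\le1$. Any set $A$ contains a subset of positive measure whose distance from $\Omega$ is at least $|A|/C'$. Hence $B[f]\le C'b$.

With $q=2p+4$ we have $f_T\le C'(\operatorname{dist}(\lambda,\Omega)+1/T)^{2p}$. So $B[f_T]\ge b/C'$ for $T\ge1/b$. It follows that $T^*\asymp k/b$, and the sum in (9) is comparable to its first term. ∎

A noise as in (b), sampled at any fixed period, has a spectral density bounded away from zero. Part (c) then shows that no periodically sampled procedure attains the continuous rate. For example, take $\beta=3$, fixed $k$ and Ornstein-Uhlenbeck noise. The best mean square error after time $T$ is of order $T^{-1}$ with continuous observation, and of order $T^{-2/3}$ with any fixed sampling period.

We finish with the form of process considered by Sakrison, in which the noise depends on the parameters:

$$Y_t(x)=M(x)+\sum_{l=1}^{n_0}g_l(x)V_{l,t}. \tag{20}$$

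With one channel only $Y_t(X_t)$ is observed. The rate in Theorem 3(b) remains attainable, and the spectra need not be known.

THEOREM 4. *In the continuous case of model* (20), *let $M$ satisfy* (i) *and* (ii), *and let each $g_l$ be Lipschitz on the ball of radius 2. Let each $V_l$ be measurable, centered and stationary in the wide sense, with integrable covariance function. Suppose that for some $a$ and some $0\le H\le\frac12$,*

$$E(V_{l,t}-V_{l,0})^2\le a|t|^{2H}.$$

*Then root mean square error $\varepsilon$ is attainable in time $O(\varepsilon^{-2-(1-2H)/(\beta-1)})$. The procedure and the implied constant depend only on $k$, $n_0$, $H$, $\beta$ and bounds for the quantities in these hypotheses. For $H>0$ the exponent cannot be improved over this class.*

PROOF. In this proof $C$ may depend on all the quantities just listed. It is enough to achieve (17) in time $C\varepsilon^{-2}c^{2H-1}$, since the adjustments and the summation over levels are then as before.

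Measure the partial derivatives one after another. For the direction $e_i$, use $m$ consecutive frames of length $(J+2)c$. In frame $p$, draw a random sign $\zeta_p$ and an independent time $u_p$, uniform on the first $c$ units of the frame. Form

$$\xi_p=\frac{\zeta_p}{c}\sum_jw_jY_{u_p+jc}(x+\zeta_pr_jce_i).$$

These points can be visited at unit speed. By (15), the contribution of $M$ differs from $\partial_iM(x)$ by at most $\kappa\varepsilon$. Since $\sum w_j=0$, the contribution of one noise term $g_lV_l$ is

$$\frac{\zeta_p\,g_l(x)}{c}\sum_jw_j(V_{l,u_p+jc}-V_{l,u_p})+\sum_j\alpha_j(x,\zeta_p)V_{l,u_p+jc}, \tag{21}$$

where $|\alpha_j|\le C$ by the Lipschitz condition. The mean square of (21) is at most $Cc^{2H-2}$.

Given the noise processes and $x$, the quantities (21) are independent for different $p$. The conditional mean of their average is a combination, with bounded coefficients, of $J$ terms

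$$\frac1{mc}\int_{A_j}V_{l,t}\,dt,$$

where each $A_j$ is a fixed set of measure $mc$. Each of these has mean square at most $C/(mc)$, because the covariance is integrable. The average of the $\xi_p$ therefore estimates $\partial_iM(x)$ with mean square error at most

$$2\kappa^2\varepsilon^2+\frac{C(c^{2H-1}+1)}{mc}.$$

Choose $\kappa$ small, and then take $mc$ to be a large multiple of $\varepsilon^{-2}c^{2H-1}$. This gives (17).

For the last assertion, take $n_0=1$, $g_1=1$, and $V_1$ Gaussian with density $(1+\lambda^2)^{-H-1/2}$. This noise satisfies the hypotheses, and Theorem 3(b) applies. ∎

Sakrison's prediction condition makes the covariances integrable, and the increment condition with $H=0$ holds automatically. For his noise processes, and for $M$ satisfying our conditions with $\beta=3$, one channel therefore gives mean square error $O(T^{-4/5})$. It gives his full rate $O(T^{-1})$ when the increments of the noise have variance $O(|t|)$.
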